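\documentclass[10pt,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\Qin}{\bQ_{\mathrm{init}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\DeclareMathOperator{\qf}{qf}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Distributed Principal Subspace Analysis: A Short Proof of Linear Convergence}
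\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal iteration can be run over a network without a central server by replacing each matrix product with finitely many rounds of consensus averaging. The main theorem of Gang, Xiang, and Bajwa (2021) states that two such algorithms, S-DOT and its adaptive variant SA-DOT, approach the principal subspace at the centralized linear rate, up to a geometrically small consensus error. This paper gives a short, self-contained proof. A single induction, governed by two scalar linear recursions, bounds the final error by the centralized bound plus a multiple of the plain sum of the consensus errors. Both halves of the theorem follow by substitution, with the original consensus tolerances and a smaller constant in the consensus term. The argument also closes a gap in the original treatment of SA-DOT. In both halves the leading constant depends only on the initial angle. For S-DOT it is the tangent of that angle, and an example shows that for SA-DOT no polynomial in the tangent can serve.
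\end{abstract}

\section{Introduction}\label{sec:intro}
Large data sets are often stored on many machines, and reducing their dimension is often the first step in using them. Principal Subspace Analysis (PSA) does this by projecting the samples onto the span of the $r$ leading eigenvectors of their covariance matrix $\bM$. On one machine, this span can be computed by orthogonal iteration (OI), which alternates multiplication by $\bM$ with a QR factorization~\cite{gvl}.

When the samples are divided among the nodes of a network, $\bM$ is a sum of local matrices, and the nodes can form products with it only approximately. Gang, Xiang, and Bajwa~\cite{gxb} proposed two algorithms for this setting. S-DOT uses the same number of averaging rounds in each iteration, while SA-DOT lets the number grow. Their main result~\cite[Theorem~1]{gxb} asserts linear convergence of both. The purpose of this paper is to prove that result simply.

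\subsection{Relationship to Prior Work}
Existing analyses are of two kinds. The first compares the basis at each node with the basis that centralized OI would have produced. It goes back to Kempe and McSherry~\cite{km}, and is used in~\cite{rb} for $r=1$ and in~\cite{gxb} for general $r$. In~\cite{gxb} the comparison passes through Gram matrices and through perturbation theorems for Cholesky factors and inverses. It allows the discrepancy to grow by a factor $L^4\ge81$ per iteration, with $L$ as in~\eqref{eq:constants} below. An error made in iteration $j$ of $T_o$ therefore carries a weight of about $L^{4(T_o-j)}$. This suffices for S-DOT. For SA-DOT, whose early errors are the largest, the argument in~\cite[Appendix~B]{gxb} uses the weight $L^{4j}$ instead, and this leaves a gap.

The second kind follows the angle to the true subspace. Hardt and Price~\cite{hp} analyze the noisy power method by estimating the numerator and denominator of the tangent of this angle separately. Ye and Zhang~\cite{yz} and Agui\'e, Even, and Massouli\'e~\cite{aem} treat decentralized variants with gradient tracking and with momentum, respectively; see also~\cite{wai}. They regard a network-averaged sequence as a noisy power method and control the distance of the nodes from it by QR perturbation bounds. The noise conditions or round counts in these works involve the gap $\lambda_r-\lambda_{r+1}$. The round counts of~\cite{gxb} do not, and its theorem has the exact rate $\lambda_{r+1}/\lambda_r$, so these results do not directly yield it.

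Our proof is of the second kind. We borrow the one-step estimate from~\cite[Lemma~2.3]{hp}, and the idea of a joint induction on angle and disagreement from~\cite{yz,aem}. The QR bound we need is classical~\cite{sun,bm}, as is the geometric convergence of averaging~\cite{xb,km}. Both are reproved here in a few lines.

\subsection{Our Contributions}
The contributions are i) a short proof of~\cite[Theorem~1]{gxb} that treats both algorithms at once, ii) an error bound valid for any schedule of consensus rounds, and iii) an example showing that the leading constant for SA-DOT cannot be that of centralized OI.

The simplification comes from one observation. Bound the tangent of the angle by a fraction $q/p$ with $p+q\le1$, and let $\rho=\lambda_{r+1}/\lambda_r$. Then a step of OI with relative noise $g$ acts by
\[
 (p,q)\longmapsto(p-g,\ \rho q+g).
\]
The noise cancels in the sum $p+q$, so the condition $p+q\le1$ persists without any comparison between the noise and the eigengap. The same number $p$ bounds the smallest singular value of the matrix being factorized, which keeps the nodes in agreement. The induction therefore needs neither a centralized nor an averaged comparison sequence.

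\subsection{Notation and Organization}
We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_r$ for the $r$th largest singular value. Logarithms are to base $2$, and $\bJ_N$ is the $N\times N$ matrix with all entries $1/N$. A matrix $\bV\in\R^{d\times r}$ of rank $r$ has a unique thin QR factorization whose triangular factor has positive diagonal. We denote its orthonormal factor by $\qf(\bV)$.

Sections~\ref{sec:formulation} and~\ref{sec:algorithms} recall the problem and the algorithms. Section~\ref{sec:analysis} states and discusses the results, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:standard}--\ref{app:theorem} contain the complete proof, and Appendix~\ref{app:example} contains the example.

\section{Problem Formulation}\label{sec:formulation}
Node $i\in\{1,\dots,N\}$ holds a positive semidefinite matrix $\bM_i\in\R^{d\times d}$. The eigenvalues of $\bM:=\sum_i\bM_i$ satisfy
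\[
 \lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_d\ge0,
\]
and $\rho:=\lambda_{r+1}/\lambda_r$. Let $\bQ\in\R^{d\times r}$ be an orthonormal basis of the leading eigenspace, and put $\bP:=\bQ\bQ^\tT$ and $\bP^\perp:=\bI-\bP$. Each node wants to estimate this eigenspace.

For $\bV\in\R^{d\times r}$ of rank $r$, the largest principal angle $\Theta(\bV)$ between the ranges of $\bV$ and $\bQ$ is given by
\[
 \tan\Theta(\bV)=\max_{\|\bu\|_2=1}\frac{\|\bP^\perp\bV\bu\|_2}{\|\bP\bV\bu\|_2}.
\]
It depends only on the range of $\bV$. If $\bX$ has orthonormal columns, then $\|\bQ\bQ^\tT-\bX\bX^\tT\|_2=\sin\Theta(\bX)$; see~\cite{gvl}.

The nodes communicate through a doubly stochastic matrix $\bW$ with $\bW^k\to\bJ_N$. They all start from the same $\Qin\in\R^{d\times r}$, which has orthonormal columns and satisfies
\[
 \theta:=\Theta(\Qin)<\pi/2 .
\]
These assumptions are in force throughout.

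\section{The Algorithms}\label{sec:algorithms}
Set $\bQ_i^{(0)}=\Qin$. In iteration $t=1,\dots,T_o$, each node multiplies its basis by its local matrix, takes part in $T_{c,t}$ rounds of averaging, and orthonormalizes the result:
\begin{equation}\label{eq:alg}
\begin{aligned}
 \bV_i^{(t)}&=N\sum_{j=1}^N[\bW^{T_{c,t}}]_{ij}\,\bM_j\bQ_j^{(t-1)},\\
 \bQ_i^{(t)}&=\qf(\bV_i^{(t)}).
\end{aligned}
\end{equation}
In S-DOT, $T_{c,t}=T_c$ is constant, and in SA-DOT it increases with $t$. The factor $N$ is replaced in~\cite{gxb} by $1/[\bW^{T_{c,t}}]_{i1}$. The iterates are the same, since $\qf$ is unchanged by positive scaling.

Centralized OI computes the QR factorizations $\bM\bQ_c^{(t-1)}=\bQ_c^{(t)}\bR_c^{(t)}$, starting from $\bQ_c^{(0)}=\Qin$. Each $\bR_c^{(t)}$ is invertible because $\theta<\pi/2$ and $\lambda_r>0$. We need these factors only because the theorem is stated in terms of the constants
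\begin{equation}\label{eq:constants}
\begin{aligned}
 \alpha&:=\sum_i\|\bM_i\|_2, & \beta&:=\max_{1\le t\le T_o}\|(\bR_c^{(t)})^{-1}\|_2,\\
 \gamma&:=\Big(\sum_i\|\bM_i\|_2^2\Big)^{1/2}, & L&:=3\sqrt r\,\alpha\beta .
\end{aligned}
\end{equation}
As in the proofs of~\cite{gxb}, the maximum defining $\beta$ includes the first factorization, that of $\bM\Qin$.

\section{Convergence Analysis and Discussion}\label{sec:analysis}
The network enters through its $\ell_2$ mixing time
\begin{equation}\label{eq:tau}
 \tau:=\min\Big\{k\ge1:\max_i\|\be_i^\tT(\bW^k-\bJ_N)\|_2\le\tfrac1{2\sqrt N}\Big\},
\end{equation}
whose normalization is discussed in Section~\ref{ssec:constants}. Call iteration $t$ \emph{$\eta_t$-accurate} if
\begin{equation}\label{eq:accurate}
 \Big\|\bV_i^{(t)}-\sum_j\bM_j\bQ_j^{(t-1)}\Big\|_F\le\alpha\eta_t\quad\text{for all }i.
\end{equation}
We begin with two standard facts, proved in Appendix~\ref{app:standard}.

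\begin{proposition}\label{prop:consensus}
Let $\eta_t\in(0,1)$. Iteration $t$ is $\eta_t$-accurate whenever
$T_{c,t}\ge\tau\big\lceil\log\frac{\gamma\sqrt{Nr}}{\alpha\eta_t}\big\rceil$.
\end{proposition}

\begin{lemma}\label{lem:qr}
If $\sigma_r\ge\sigma>0$ on the whole line segment between $\bV,\bV'\in\R^{d\times r}$, then
\[
 \|\qf(\bV)-\qf(\bV')\|_F\le\sqrt2\,\|\bV-\bV'\|_F/\sigma .
\]
\end{lemma}

The next lemma, proved in Appendix~\ref{app:main}, is the core of the argument. It uses nothing about the matrices $\bV_i^{(t)}$ except~\eqref{eq:accurate}.

\begin{lemma}\label{lem:main}
Put $h:=1+\tan\theta$ and $\kappa:=\alpha/\lambda_r$. If iteration $t$ is $\eta_t$-accurate for $t=1,\dots,T_o$, then for every node $i$,
\begin{equation}\label{eq:additive}
 \sin\Theta(\bQ_i^{(T_o)})\le\rho^{T_o}\tan\theta+14h^2\kappa^2\sum_{t=1}^{T_o}\eta_t .
\end{equation}
\end{lemma}

When the last term is less than $1$, the proof also shows that every $\bV_i^{(t)}$ has rank $r$. Otherwise the bound holds for any orthonormal output. Substituting the two schedules gives the theorem of Gang, Xiang, and Bajwa.

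\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$ and $T_o\ge1$. Suppose that S-DOT is run with
\[
 T_c\ge5\tau\Big(T_o\log L+T_o\log\frac1\epsilon+\log\frac{\gamma\sqrt{Nr}}{\alpha}\Big),
\]
or that SA-DOT is run with
\[
 T_{c,t}\ge5\tau\Big(t\log L+T_o\log\frac1\epsilon+\log\frac{T_o\gamma\sqrt{Nr}}{\alpha}\Big).
\]
Then for every node $i$,
\begin{equation}\label{eq:main}
 \big\|\bQ\bQ^\tT-\bQ_i^{(T_o)}(\bQ_i^{(T_o)})^\tT\big\|_2\le c\Big(\frac{\lambda_{r+1}}{\lambda_r}\Big)^{T_o}+\epsilon^{T_o},
\end{equation}
where $c$ depends only on $\theta$:
\begin{itemize}
\item for S-DOT, $c=\tan\theta$;
\item for SA-DOT, $c=(\tan\theta)^{\max\{1,\tan^2\theta\}}$, and $c=\tan\theta$ suffices once $T_o\ge\tan^2\theta$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:theorem}. It uses the round counts only to obtain the accuracies
\begin{equation}\label{eq:eta}
 \eta_t=\begin{cases}\epsilon^{T_o}L^{-4T_o}&\text{for S-DOT},\\[2pt]
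 \epsilon^{T_o}L^{-4t}/T_o&\text{for SA-DOT}.\end{cases}
\end{equation}
These are the tolerances $\delta\gamma\sqrt{Nr}/\alpha$ of~\cite[Lemma~1]{gxb}. The term $\epsilon^{T_o}$ in~\eqref{eq:main} replaces $3\epsilon^{T_o}$ for S-DOT and $2\epsilon^{T_o}$ for SA-DOT.

\subsection{The Constants in the Theorem}\label{ssec:constants}
The statement in~\cite{gxb} leaves two constants unspecified. We explain why they must be read as above.

\emph{The constant in the round counts.} In~\cite{gxb} the counts are written as $\Omega(\tmix(\cdots))$, with the same expressions in parentheses, where $\tmix$ is defined using the threshold $1/2$ in~\eqref{eq:tau}. Theorem~\ref{thm:main} gives that form with implied constant $5\tau/\tmix$, which depends only on $\bW$. With the threshold $1/2$, some dependence on $\bW$ is unavoidable. Indeed, $\bW=(1-w)\diag(\bJ_2,\bJ_2)+w\bJ_4$ has $\tmix=1$ for every $w\in(0,1)$. For any fixed schedule, as $w\to0$, the iterates of node $1$ tend to those of OI on $\bM_1+\bM_2$, whose leading eigenspace can be orthogonal to that of $\bM$. The normalization~\eqref{eq:tau} makes the implied constant absolute.

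\emph{The constant $c$.} Although $c$ is called numerical in~\cite{gxb}, the proof there takes it from the bound for centralized OI, where it is $\tan\theta$~\cite[Sec.~8.2]{gvl}. It has to depend on $\theta$: even for exact OI on $\diag(2,1)$, the error after any fixed number of steps tends to $1$ as $\theta\to\pi/2$. For S-DOT we recover the centralized constant. For SA-DOT this is impossible, because an early consensus error can cancel a small initial overlap with the leading eigenspace.

\begin{proposition}\label{prop:example}
For SA-DOT, \eqref{eq:main} cannot hold for all instances and all $T_o$ with $c$ bounded by a polynomial in $\tan\theta$. This remains so if $\epsilon^{T_o}$ is replaced by $2\epsilon^{T_o}$ and the factor $5$ by any larger absolute constant.
\end{proposition}

This is proved in Appendix~\ref{app:example}. It is not used in the proof of Theorem~\ref{thm:main}.

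\subsection{Communication Cost}
Lemma~\ref{lem:main} says more than the theorem needs. For $\xi\in(0,1)$, take $\eta_t=\xi/(14h^2\kappa^2T_o)$ in Proposition~\ref{prop:consensus}. Then S-DOT with
\[
 T_c=\tau\Big\lceil\log\frac{14h^2\kappa^2\,T_o\,\gamma\sqrt{Nr}}{\alpha\xi}\Big\rceil
\]
has error at most $\rho^{T_o}\tan\theta+\xi$. The term $T_o\log L$ can thus be replaced by one that is logarithmic in $T_o$. This is in line with the gap-dependent counts known for related algorithms~\cite{wai,aem}.

\section{Conclusion}\label{sec:conclusion}
In distributed orthogonal iteration, the effect of the consensus errors is bounded by a fixed multiple of their sum. One induction establishes this, and the linear convergence of S-DOT and SA-DOT follows. We have not tried to optimize the constant $c$ for SA-DOT in the range $T_o<\tan^2\theta$, where Proposition~\ref{prop:example} shows that it must be superpolynomial.

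\appendices
\section{Proofs of Proposition 1 and Lemma 1}\label{app:standard}
\begin{proof}[Proof of Proposition~\ref{prop:consensus}]
Let $k=T_{c,t}$, and let $m$ be the ceiling in the statement. Since $\gamma\sqrt N\ge\alpha$, we have $m\ge1$. The rows of $\bA:=\bW^\tau-\bJ_N$ have norm at most $1/(2\sqrt N)$, so $\|\bA\|_2\le\|\bA\|_F\le1/2$. Hence the rows of $\bA^m$ have norm at most $2^{-m}/\sqrt N$. So do the rows of $\bW^k-\bJ_N=\bW^{k-m\tau}\bA^m$, which are convex combinations of them. By the Cauchy--Schwarz inequality, the left side of~\eqref{eq:accurate} is at most
\[
 N\sum_j\big|[\bW^k-\bJ_N]_{ij}\big|\sqrt r\,\|\bM_j\|_2\le2^{-m}\gamma\sqrt{Nr},
\]
and this is at most $\alpha\eta_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:qr}]
We differentiate along the segment, as in~\cite{bm}. Write $\bV+s(\bV'-\bV)=\bX(s)\bR(s)$ for the QR factorization, which is smooth in $s\in[0,1]$ by the Gram--Schmidt formulas. Then
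\[
 \bB:=(\bV'-\bV)\bR^{-1}=\dot\bX+\bX\dot\bR\bR^{-1}.
\]
Thus $\dot\bX$ and $\bB$ have the same component orthogonal to the range of $\bX$. Since $\dot\bR\bR^{-1}$ is upper triangular, $\bX^\tT\dot\bX$ and $\bX^\tT\bB$ agree below the diagonal. Since $\bX^\tT\bX=\bI$, the matrix $\bX^\tT\dot\bX$ is skew-symmetric, so $\|\bX^\tT\dot\bX\|_F^2\le2\|\bX^\tT\bB\|_F^2$. Adding the two components gives
\[
 \|\dot\bX\|_F\le\sqrt2\,\|\bB\|_F\le\sqrt2\,\|\bV'-\bV\|_F/\sigma .
\]
Integrate over $s$.
\end{proof}

\section{Proof of Lemma 2}\label{app:main}
Put $\eta_0:=0$, $g_t:=\kappa(\eta_t+6h\kappa\eta_{t-1})$, and $G:=\sum_{t=1}^{T_o}g_t$. Since $h,\kappa\ge1$, we have $G\le7h\kappa^2\sum_t\eta_t$. It therefore suffices to bound the sine by $\rho^{T_o}\tan\theta+2hG$, and we may assume $2hG<1$. Define
\begin{align*}
 p_0&:=1/h, & p_t&:=p_{t-1}-g_t,\\
 q_0&:=(\tan\theta)/h, & q_t&:=\rho q_{t-1}+g_t .
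\end{align*}
For $0\le t\le T_o$ we then have $p_t\ge1/(2h)$ and $p_t+q_t\le p_0+q_0=1$. We claim that for all nodes $i,j$,
\begin{equation}\label{eq:induction}
 \tan\Theta(\bQ_i^{(t)})\le\frac{q_t}{p_t},\qquad
 \|\bQ_i^{(t)}-\bQ_j^{(t)}\|_F\le6h\kappa\eta_t .
\end{equation}

This holds for $t=0$. Assume it for $t-1$, and fix $i,j$. Let $\bX:=\bQ_i^{(t-1)}$, and let $\bV$ be any point of the segment between $\bV_i^{(t)}$ and $\bV_j^{(t)}$. By~\eqref{eq:accurate}, convexity of the norm, and the second induction hypothesis,
\begin{align*}
 \|\bV-\bM\bX\|_2&\le\alpha\eta_t+\sum_l\|\bM_l\|_2\|\bQ_l^{(t-1)}-\bX\|_2\\
 &\le\lambda_rg_t .
\end{align*}
Take a unit vector $\bu\in\R^r$, and define $s$ by $\|\bP\bX\bu\|_2=sp_{t-1}$. The first induction hypothesis gives $\|\bP^\perp\bX\bu\|_2\le sq_{t-1}$, and so
\[
 1=\|\bX\bu\|_2\le s(p_{t-1}+q_{t-1})\le s .
\]
The matrix $\bM$ commutes with $\bP$. It stretches vectors in the range of $\bP$ by at least $\lambda_r$, and those in the range of $\bP^\perp$ by at most $\rho\lambda_r$. As $s\ge1$, it follows that
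\begin{align*}
 \|\bP\bV\bu\|_2&\ge\lambda_r(sp_{t-1}-g_t)\ge\lambda_r\,s\,p_t,\\
 \|\bP^\perp\bV\bu\|_2&\le\lambda_r(\rho sq_{t-1}+g_t)\le\lambda_r\,s\,q_t .
\end{align*}
Hence $\sigma_r(\bV)\ge\lambda_rp_t\ge\lambda_r/(2h)$ and $\tan\Theta(\bV)\le q_t/p_t$. Taking $\bV=\bV_i^{(t)}$ gives the first part of~\eqref{eq:induction}. For the second, \eqref{eq:accurate} gives $\|\bV_i^{(t)}-\bV_j^{(t)}\|_F\le2\alpha\eta_t$, so by Lemma~\ref{lem:qr},
\[
 \|\bQ_i^{(t)}-\bQ_j^{(t)}\|_F\le\sqrt2\cdot2\alpha\eta_t\cdot\frac{2h}{\lambda_r}\le6h\kappa\eta_t .
\]
This proves the claim.

Finally, $e:=\sin\Theta(\bQ_i^{(T_o)})$ is at most $1$ and at most $q_{T_o}/p_{T_o}$. Therefore
\[
 ep_0=ep_{T_o}+eG\le q_{T_o}+G\le\rho^{T_o}q_0+2G .
\]
Multiplying by $h$ completes the proof.\qed

\section{Proof of Theorem 1}\label{app:theorem}
Write $T=T_o$ and $b=\alpha\beta$. Since $1/\beta\le\sigma_r(\bM\Qin)\le\lambda_r$, we have $1\le\kappa\le b$ and $L\ge3b\ge3$. Proposition~\ref{prop:consensus} now gives the accuracies~\eqref{eq:eta}: all the logarithms in the round counts are nonnegative, and the spare multiple of $\log L>1$ absorbs the ceiling. Let $\xi$ denote the last term of~\eqref{eq:additive}. It remains to show that either $\xi\le\epsilon^T$ or~\eqref{eq:main} is trivial.

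We first compare $h$ with $b$. Let $\bv$ be a unit vector in the range of $\Qin$ with $\|\bP\bv\|_2=\cos\theta$. For $1\le t\le T$ we have $\bM^t\Qin=\bQ_c^{(t)}\bR_c^{(t)}\cdots\bR_c^{(1)}$, and so
\[
 \beta^{-2t}\le\|\bM^t\bv\|_2^2\le\alpha^{2t}\big(\cos^2\theta+\rho^{2t}\sin^2\theta\big).
\]
Since $h\le\sqrt2/\cos\theta$, this shows that
\begin{equation}\label{eq:hb}
 \rho^t\tan\theta\le1\quad\Longrightarrow\quad h\le2b^t .
\end{equation}

\emph{S-DOT.} If $\rho^T\tan\theta>1$, then~\eqref{eq:main} is trivial. Otherwise $h\le2b^T$ by~\eqref{eq:hb}, and
\[
 \xi\le56\,b^{2T+2}\,T(3b)^{-4T}\epsilon^T\le56\,T\,81^{-T}\epsilon^T\le\epsilon^T .
\]

\emph{SA-DOT.} Summing the geometric series gives $\sum_t\eta_t\le\epsilon^T/(80b^4T)$, so
\[
 \xi\le\frac{14h^2}{80b^2T}\,\epsilon^T .
\]
If $h\le2b\sqrt T$, then $\xi\le\epsilon^T$, and~\eqref{eq:main} holds for any $c\ge\tan\theta$. If $h>2b\sqrt T$, then~\eqref{eq:hb} with $t=1$ forces $\rho\tan\theta>1$. In that case $\tan\theta>1$ and $2\sqrt T<h<2\tan\theta$, so $T<\tan^2\theta$. Thus $c\rho^T\ge(\rho\tan\theta)^T>1$, and~\eqref{eq:main} is trivial.\qed

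\section{Proof of Proposition 2}\label{app:example}
Take $N=d=2$, $r=1$, $\bW=\frac12(\bI+\bJ_2)$, and
\[
 \bM_1=\begin{bmatrix}3&1\\1&1\end{bmatrix},\qquad
 \bM_2=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
Then $\bM=\diag(4,2)$, $\bQ=\be_1$, $\rho=1/2$, and $\tau=\tmix=1$. Also $\beta\le1/2$ for every initialization. Let $T=T_o$ be large, and choose $\epsilon$ with $\epsilon^T=1/8$. There is a constant $K$, independent of $T$ and of the initialization, such that $T_{c,1}=\lceil K\log T\rceil$ is admissible. Put $w=2^{-T_{c,1}}$, so that $T^{-K}/2\le w\le T^{-K}$.

Start from the normalization of $(x,1)^\tT$. After one iteration the two nodes hold the normalizations of $(\bM\pm w(\bM_1-\bM_2))(x,1)^\tT$, which equal $(2x\pm w,1)^\tT+O(x^2+w^2)$. Consequently
\[
 \bM_1\bQ_1^{(1)}+\bM_2\bQ_2^{(1)}=\begin{bmatrix}8x+2w\\2+2w\end{bmatrix}+O(x^2+w^2).
\]
For large $T$, the first coordinate is negative at $x=-w/2$ and positive at $x=-w/8$. Choose $x$ in between so that it vanishes. Then $\tan\theta=1/|x|\le16T^K$, and the displayed vector is a positive multiple of $\be_2$.

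Exact averaging in iterations $2,\dots,T$ would leave both nodes at $\be_2$, with error $1$. By continuity, sufficiently large values $T_{c,2}<\dots<T_{c,T}$ give an admissible schedule with error at least $3/4$. The bound $3/4\le c\,2^{-T}+2\epsilon^T$ then forces $c\ge2^{T-1}$, whereas $\tan\theta\le16T^K$. Letting $T\to\infty$ proves the proposition.\qed

\end{document}
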